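# A SHORT PROOF OF SMITH'S THEOREM ON TAIL ESTIMATION

Claude

*Autonomous unpublished manuscript*

Smith (1987) showed that the generalised Pareto likelihood of the $N$ excesses over a high threshold has an asymptotically normal local maximum, with an explicit bias, when the tail is regularly varying with a suitable remainder of order at most $N^{-1/2}$. We give a short and complete proof under his hypotheses. It rests on the fact that the reciprocal hazard rate of the model is linear in the parameters. The proof uses no derivatives of the likelihood, no empirical process approximation and no representation theorem for slowly varying functions. Under Smith's corresponding remainder conditions, the same argument gives his limit theorems for a finite endpoint with index $\alpha>2$ and, to first order, for the domain of attraction of $\exp(-e^{-x})$.

*Key words and phrases.* Generalised Pareto distribution, hazard rate, maximum likelihood, slow variation with remainder.

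## 1. Introduction

Let $F$ be a distribution function with upper endpoint $x_0\le\infty$, whose tail is to be estimated from the observations above a threshold $u$. Given that there are $N$ such observations, their excesses $Y_1,\dots,Y_N$ over $u$ are independent with distribution function
$$F_u(y)=\frac{F(u+y)-F(u)}{1-F(u)},\qquad y>0.$$
Following Pickands (1975), one approximates $F_u$ by the generalised Pareto distribution (GPD)
$$G(y;\sigma,k)=1-(1-ky/\sigma)^{1/k},\qquad \sigma>0,\ y>0,\ ky<\sigma,$$
read as $1-e^{-y/\sigma}$ when $k=0$.

The central result of Smith (1987), his Theorem 3.2, concerns tails $1-F(x)=x^{-\alpha}L(x)$ in which $L$ is slowly varying with remainder. It gives the limiting normal law of a local maximum of the GPD likelihood when the remainder at the threshold is of order at most $N^{-1/2}$. We state it in full, under the same number, in Section 3. Any proof has two problems to solve.

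**PROBLEM 1.** *Controlling the likelihood.* Smith follows Cramér's scheme. He computes the first and second derivatives of the log likelihood and refers the uniformity of the expansion to bounds on the third derivatives, whose details are omitted. The usual regularity conditions fail for $k>0$, and his proof for that case is a sketch.

Drees, Ferreira and de Haan (2004) sought a more transparent proof. They take an order statistic as threshold and assume a second-order condition on the quantile function. Their argument starts from the weighted Gaussian approximation to the tail quantile process of Drees (1998), and linearises the likelihood equations separately for $k<0$, $k=0$ and $k>0$. In related settings, Einmahl, Ferreira, de Haan, Neves and Zhou (2022) establish local concavity, and Dombry, Padoan and Rizzelli (2025) obtain a local quadratic expansion and treat the global maximum. Bobbia, Dombry and Varron (2019) replace empirical processes by coupling for explicit estimators such as Hill's.

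**PROBLEM 2.** *Integrating the remainder.* The hypothesis on $L(tx)/L(x)$ holds for each fixed $t$, whereas the bias is an integral over all $t\ge1$. Smith passes from one to the other by his Proposition 3.1, which is quoted from the theory of Goldie and Smith (1987).

Our approach to Problem 1 is to write the GPD density $g$ in terms of its reciprocal hazard rate $\sigma-ky$:
$$\log g(y;\sigma,k)=-\log(\sigma-ky)-\int_0^y\frac{dt}{\sigma-kt}.\tag{1.1}$$
The parameters now enter only through a linear function, and no factor $1/k$ appears. The expansions of $\log(1+x)$ and $x/(1+x)$ then give a quadratic approximation with an explicit error, for every $k<\frac12$ at once. A single moment bound controls this error, keeps the data inside the support of the fitted law and verifies Lyapunov's condition. Problem 2 reduces to one inequality, which we prove directly. Beyond elementary facts about integration and convergence in law, we use only Baire's theorem, Lyapunov's central limit theorem and the weak law of large numbers.

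The ingredients have a history. The hazard form of a likelihood is standard in survival analysis, also for misspecified models [Borgan (1984), Hjort (1992)], and the variance identity in (2.8) is a case of the one studied by Efron and Johnstone (1990). Locating a maximum through a quadratic approximation is classical [see van der Vaart (1998)]. Lemma 3.1 is a bound of the kind found in Goldie and Smith (1987), and category and telescoping arguments are familiar in regular variation [Bingham, Goldie and Teugels (1987)]. What we contribute is the proof obtained by combining these ideas with the linearity in (1.1). The limit theorems of Sections 3–5 are Smith's.

Section 2 contains the likelihood argument, and Section 3 completes the proof of the main theorem. Sections 4 and 5, which are not needed for it, apply the same argument to the other two limit laws. Section 6 comments on the scope of the results.

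## 2. Expansion of the GPD likelihood

Fix $k<\frac12$ and constants $\sigma_N>0$. For each $N$, let $Y_1,\dots,Y_N$ be i.i.d. and positive, with $kY_i<\sigma_N$ almost surely. Their law may depend on $N$ and need not be continuous. Define $Z_i$ and $q_N$ by
$$Z_i=\int_0^{Y_i}\frac{dy}{\sigma_N-ky},\qquad P\{Z_1>z\}=e^{-z}\{1+N^{-1/2}q_N(z)\},\quad z\ge0.\tag{2.1}$$
If the $Y_i$ had exactly the law $G(\cdot\,;\sigma_N,k)$, the $Z_i$ would be standard exponential and $q_N$ would vanish.

With $\kappa=\max(k,0)$, put
$$v(z)=\Big(e^{kz},\ -\int_0^ze^{kt}\,dt\Big)^T,\qquad w(z)=(1+z)^2e^{\kappa z}.$$
We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, and $C$ for constants whose value may change. Since $|v(t)|\le(1+t)e^{\kappa t}$ and $v'(z)=e^{kz}(k,-1)^T$,
$$(1+z)\max_{0\le t\le z}|v(t)|\le w(z),\qquad |v'(z)|\le Cw(z).\tag{2.2}$$
Let $\xi$ be standard exponential and let $M=E\{v(\xi)v(\xi)^T\}$. From $Ee^{a\xi}=1/(1-a)$ for $a<1$, or from $E\xi=1$ and $E\xi^2=2$ when $k=0$,
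$$M=\frac1{(1-k)(1-2k)}\begin{bmatrix}1-k&-1\\-1&2\end{bmatrix},\qquad M^{-1}=(1-k)\begin{bmatrix}2&1\\1&1-k\end{bmatrix}.$$
In particular $M$ is positive definite.

**PROPOSITION 2.1.** *Suppose that*

(a) *$q_N(z)\to q(z)=\int_0^z\delta(t)\,dt$ for each $z\ge0$, where $\delta$ is continuous and $|\delta(z)|\le C(1+z)$;*

(b) *$e^{-z}|q_N(z)|\le B(z)$ for all $z\ge0$ and all large $N$, where $\int_0^\infty w^pB\,dz<\infty$ for some $p>2$.*

*Then, with probability tending to 1, the GPD likelihood has a local maximum $(\hat\sigma_N,\hat k_N)$ satisfying*
$$N^{1/2}\begin{bmatrix}\hat\sigma_N/\sigma_N-1\\ \hat k_N-k\end{bmatrix}\to_d\mathscr N(M^{-1}m,\,M^{-1}),\qquad m=E\{v(\xi)\delta(\xi)\}.\tag{2.3}$$

**PROOF.** As $w\ge1$, we may decrease $p$ so that $2<p\le3$ and $p\kappa<1$. Then $Ew(\xi)^p<\infty$.

*The expansion.* For $\theta\in\mathbb R^2$ let $\sigma'=\sigma_N(1+N^{-1/2}\theta_1)$ and $k'=k+N^{-1/2}\theta_2$. Let $\ell_N(\theta)$ be the log likelihood at $(\sigma',k')$ minus that at $(\sigma_N,k)$. Under the substitution $z=\int_0^ydt/(\sigma_N-kt)$ we have $(\sigma_N,-y)^T/(\sigma_N-ky)=v(z)$, so that
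$$\frac{\sigma'-k'y}{\sigma_N-ky}=1+\Delta(z),\qquad \Delta(z)=N^{-1/2}\theta^Tv(z).$$
If $\Delta>-1$ on $[0,\max Z_i]$, then $\sigma'>0$ and $k'Y_i<\sigma'$ for all $i$, and (1.1) gives the exact formula
$$\ell_N(\theta)=\sum_{i=1}^N\left[\int_0^{Z_i}\frac{\Delta(z)}{1+\Delta(z)}\,dz-\log\{1+\Delta(Z_i)\}\right].\tag{2.4}$$
Define
$$s(z)=\int_0^zv\,dt-v(z),\qquad j(z)=2\int_0^zvv^T\,dt-v(z)v(z)^T,$$
$$S_N=N^{-1/2}\sum s(Z_i),\qquad J_N=N^{-1}\sum j(Z_i),\qquad R_N=N^{-p/2}\sum w(Z_i)^p.$$
By (2.2), $|\Delta|\le|\theta|R_N^{1/p}$ on $[0,\max Z_i]$. For $|x|\le\frac12$, the approximations $x-x^2$ to $x/(1+x)$ and $x-x^2/2$ to $\log(1+x)$ each have error at most $2|x|^3\le2|x|^p$. Inserting them changes the $i$th term of (2.4) by at most
$$2(1+Z_i)\max_{[0,Z_i]}|\Delta|^p\le2|\theta|^pN^{-p/2}w(Z_i)^p.$$
Therefore
$$\big|\ell_N(\theta)-\theta^TS_N+\tfrac12\theta^TJ_N\theta\big|\le2|\theta|^pR_N\qquad\text{whenever }|\theta|R_N^{1/p}\le\tfrac12.\tag{2.5}$$

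*The coefficients.* Let $f$ be continuously differentiable with $|f'|\le Cw^p$. By (b) and Fubini's theorem,
$$Ef(Z)=f(0)+\int_0^\infty f'(z)P\{Z>z\}\,dz\tag{2.6}$$
for $Z=\xi$ and, when $N$ is large, for $Z=Z_1$. Subtracting and using dominated convergence, we obtain the finite limit
$$N^{1/2}\{Ef(Z_1)-Ef(\xi)\}\to\int_0^\infty f'(z)e^{-z}q(z)\,dz.\tag{2.7}$$
By (2.2), this applies to $f=w^p$, $s$, $ss^T$ and $j$. Also $|s|\le w$ and $|j|\le2w^2$.

When $f(0)=0$, (2.6) says that $Ef(\xi)=Ef'(\xi)$. Put $V(z)=\int_0^zv\,dt$, so that $s=V-v$. Taking $f=V$, $f=VV^T$ and $f=\int_0^zvv^Tdt$ gives, respectively,
$$Es(\xi)=0,\qquad E\{s(\xi)s(\xi)^T\}=M,\qquad Ej(\xi)=M.\tag{2.8}$$
Since $e^{-z}s'=-(e^{-z}v)'$, (2.7) and an integration by parts give
$$ES_N\to-\int_0^\infty(e^{-z}v)'q\,dz=\int_0^\infty e^{-z}v\delta\,dz=m.$$
It also follows from (2.7) and (2.8) that $\operatorname{Cov}s(Z_1)\to M$, that $Ej(Z_1)\to M$ and that $Ew(Z_1)^p=O(1)$.

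The last bound has three consequences. It gives $ER_N=O(N^{1-p/2})$. It gives Lyapunov's condition for $S_N$. Finally, it bounds the moments of order $p/2>1$ of $j(Z_1)$, so that the weak law for triangular arrays applies to $J_N$. Thus
$$R_N\to_p0,\qquad S_N\to_d\mathscr N(m,M),\qquad J_N\to_pM.\tag{2.9}$$

*The maximum.* Let $\theta_N=M^{-1}S_N$, which is $O_p(1)$. By (2.5) and (2.9), with probability tending to 1 the function $\ell_N$ is continuous on the ball $|\theta-\theta_N|\le1$ and satisfies there
$$\big|\ell_N(\theta)-\tfrac12\theta_N^TM\theta_N+\tfrac12(\theta-\theta_N)^TM(\theta-\theta_N)\big|\le\eta_N,$$
where $\eta_N\to_p0$ does not depend on $\theta$. Let $\hat\theta_N$ maximise $\ell_N$ on this ball, ties being broken lexicographically. From $\ell_N(\hat\theta_N)\ge\ell_N(\theta_N)$ we get
$$(\hat\theta_N-\theta_N)^TM(\hat\theta_N-\theta_N)\le4\eta_N.$$
Hence $\hat\theta_N-\theta_N\to_p0$. With probability tending to 1, $\hat\theta_N$ is therefore interior to the ball and is a local maximum. Now (2.3) follows from (2.9). □

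## 3. Limit law $\Phi_\alpha$

Let $x_0=\infty$, $\alpha>0$ and $L(x)=x^\alpha\{1-F(x)\}$. Smith's two conditions involve a positive function $\phi$ with $\phi(x)\to0$, and are required as $x\to\infty$ for each fixed $t>0$:

**SR1.** $L(tx)/L(x)=1+O(\phi(x))$.

**SR2.** $L(tx)/L(x)=1+c\,h_\rho(t)\phi(x)+o(\phi(x))$, where $h_\rho(t)=\int_1^ty^{\rho-1}dy$ and $\phi$ is regularly varying with index $\rho\le0$.

As in Smith (1987), the trivial case of SR2 is excluded, so $c\ne0$. Clearly SR2 implies SR1. Under SR2, and also whenever $\phi$ is nonincreasing,
$$\limsup_{x\to\infty}\phi(tx)/\phi(x)\le1\qquad\text{for each }t>1.\tag{3.1}$$

**LEMMA 3.1.** *Let $L$ be positive and right-continuous, and assume SR1 and (3.1). For each $\varepsilon>0$ there are $C$ and $x_1$ such that*
$$|L(tx)/L(x)-1|\le Ct^\varepsilon\phi(x),\qquad t\ge1,\ x\ge x_1.$$

**PROOF.** Put $\psi=L\phi$. Since $L(tx)/L(x)\to1$, the function $\psi$ also satisfies (3.1). By SR1, the sets
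$$A_n=\{t\in(0,1):|L(tx)-L(x)|\le n\psi(x)\text{ for all }x\ge n\},\qquad n=1,2,\dots,$$
cover $(0,1)$. By Baire's theorem some $A_n$ is dense in an open interval, and by right-continuity it contains that interval. Thus $A_n\supset[a,\lambda a]$ for some $a<1<\lambda$. Comparing both $L(tx)$ and $L(x)$ with $L(x/a)$, we find that for all large $x$
$$|L(tx)-L(x)|\le2n\psi(x/a)\le4n\psi(x),\qquad1\le t\le\lambda.$$
Choose $x_1$ so that this inequality and $\psi(\lambda x)\le\lambda^\varepsilon\psi(x)$ both hold for $x\ge x_1$. For any $t\ge1$, telescoping along $x,\lambda x,\lambda^2x,\dots,tx$ gives
$$|L(tx)-L(x)|\le4n\sum_{i\ge0:\ \lambda^i\le t}\psi(\lambda^ix)\le\frac{4n\,t^\varepsilon}{1-\lambda^{-\varepsilon}}\,\psi(x).$$
Divide by $L(x)$. □

We come to the main result.

**THEOREM 3.2** [Smith (1987)]. *Let $L$ satisfy SR2, and let $Y_1,\dots,Y_N$ be i.i.d. from $F_{u_N}$, where $u_N\to\infty$ and*
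$$N^{1/2}c\,\phi(u_N)/(\alpha-\rho)\to\mu\in\mathbb R.\tag{3.2}$$
*Put $k=-1/\alpha$ and $\sigma_N=u_N/\alpha$. With probability tending to 1, the GPD likelihood has a local maximum $(\hat\sigma_N,\hat k_N)$ satisfying*
$$N^{1/2}\begin{bmatrix}\hat\sigma_N/\sigma_N-1\\ \hat k_N-k\end{bmatrix}\to_d\mathscr N\left(\frac{\mu(1-k)}{1-k+k\rho}\begin{bmatrix}1+2k\rho\\k(1+\rho)\end{bmatrix},\ M^{-1}\right).$$
*If instead $L$ satisfies SR1 with $\phi$ nonincreasing and $N^{1/2}\phi(u_N)\to0$, the conclusion holds with mean zero.*

**REMARK.** With $c=0$, (3.2) would put no restriction on the thresholds. The proof covers that case too, provided $N^{1/2}\phi(u_N)$ is bounded.

**PROOF.** Here $Z_i=\alpha\log(1+Y_i/u_N)$, so
$$q_N(z)=N^{1/2}\left\{\frac{L(u_Ne^{z/\alpha})}{L(u_N)}-1\right\}.\tag{3.3}$$
Under either hypothesis $N^{1/2}\phi(u_N)$ is bounded. For any $\varepsilon>0$, Lemma 3.1 therefore gives $|q_N(z)|\le Ce^{\varepsilon z}$ for all $z\ge0$ and all large $N$. As $w(z)=(1+z)^2$, condition (b) of Proposition 2.1 holds with $B(z)=Ce^{-z/2}$.

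In the SR1 case $q_N\to0$, so (a) holds with $\delta=0$. In the SR2 case $q_N(z)\to\mu(\alpha-\rho)h_\rho(e^{z/\alpha})$, so (a) holds with
$$\delta(z)=\mu(1-r)e^{rz},\qquad r=\rho/\alpha\le0.$$
Using $v(z)=(e^{kz},(1-e^{kz})/k)^T$ and $Ee^{a\xi}=1/(1-a)$, we obtain
$$m=\frac{\mu}{1-k-r}\begin{bmatrix}1-r\\-1\end{bmatrix},\qquad M^{-1}m=\frac{\mu(1-k)}{1-k-r}\begin{bmatrix}1-2r\\k-r\end{bmatrix}.\tag{3.4}$$
Since $r=-k\rho$, Proposition 2.1 gives the result. □

## 4. Limit law $\Psi_\alpha$, $\alpha>2$

Now let $x_0<\infty$ and $L(x)=x^\alpha\{1-F(x_0-x^{-1})\}$. The support of the fitted GPD depends on its parameters, but Proposition 2.1 has already allowed for this. The next result is Theorem 5.1 of Smith (1987).

**THEOREM 4.1.** *Let $\alpha>2$ and let $L$ satisfy SR2. Let $Y_1,\dots,Y_N$ be i.i.d. from $F_{u_N}$, where $x_N=(x_0-u_N)^{-1}\to\infty$ and $N^{1/2}c\,\phi(x_N)/(\alpha-\rho)\to\mu\in\mathbb R$. Put $k=1/\alpha$ and $\sigma_N=(x_0-u_N)/\alpha$. Then the conclusion of Proposition 2.1 holds with limiting mean*
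$$\frac{\mu(1-k)}{1-k-k\rho}\begin{bmatrix}1-2k\rho\\k(1-\rho)\end{bmatrix}.$$
*If instead $L$ satisfies SR1 with $\phi$ nonincreasing and $N^{1/2}\phi(x_N)\to0$, it holds with mean zero.*

**PROOF.** There is no atom at $x_0$, since an atom would force $L(2x)/L(x)\to2^\alpha$. Hence $kY_i<\sigma_N$ almost surely. Now $Z_i=-\alpha\log(1-x_NY_i)$, and (3.3) holds with $x_N$ in place of $u_N$.

Choose $2<p<\alpha$ and $0<\varepsilon<1-p/\alpha$. Then Lemma 3.1 gives (b) with $B(z)=Ce^{-(1-\varepsilon)z}$. Condition (a) and formula (3.4) are unchanged, and this time $r=k\rho$. □

## 5. Limit law $\Lambda$

In this section $c$ and $\phi$ have the meanings given to them in Section 9 of Smith (1987). Assume that
$$1-F(x)=c(x)\exp\Big\{-\int_{-\infty}^x\frac{dt}{\phi(t)}\Big\},\qquad x<x_0,\tag{5.1}$$
where $\phi$ is positive and differentiable, and $c(x)\to1$, $\phi'(x)\to0$ as $x\to x_0$. Assume also that, for some $K>1$ and some finite $\gamma$, as $u\to x_0$,
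$$\frac{\phi'(u+z\phi(u))}{\phi'(u)}\to1\ \text{ uniformly for }0\le z\le-K\log|\phi'(u)|,\qquad\frac{c(u)-1}{\phi'(u)}\to\gamma.\tag{5.2}$$
These are his conditions (9.1) and (9.2). The next result is the maximum-likelihood part of his Theorem 9.3.

**THEOREM 5.1.** *Assume (5.1) and (5.2). Let $Y_1,\dots,Y_N$ be i.i.d. from $F_{u_N}$, where $u_N\to x_0$ and $N^{1/2}\phi'(u_N)\to\mu\in\mathbb R$. Then the conclusion of Proposition 2.1 holds with $k=0$, $\sigma_N=\phi(u_N)$ and limiting mean $(0,-\mu)^T$.*

**PROOF.** Write $\beta=\phi'(u_N)$, $z_N=-K\log|\beta|$ and $\phi_N(t)=\phi(u_N+t\sigma_N)/\sigma_N$. Here $Z_i=Y_i/\sigma_N$, and
$$P\{Z_1>z\}=\frac{c(u_N+z\sigma_N)}{c(u_N)}\exp\Big\{-\int_0^z\frac{dt}{\phi_N(t)}\Big\}\tag{5.3}$$
when $u_N+z\sigma_N<x_0$. For larger $z$ the probability is zero.

By (5.2) and the mean value theorem, $\phi_N(t)=1+\beta t(1+o(1))$ and the first factor in (5.3) is $1+o(\beta)$, both uniformly on $[0,z_N]$. Since $\beta z_N^2\to0$, it follows that
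$$q_N(z)=N^{1/2}\beta\{z^2/2+o(1)(1+z^2)\}\qquad\text{uniformly on }[0,z_N].$$
This gives (a) with $\delta(z)=\mu z$, and also $|q_N(z)|\le C(1+z^2)$ on $[0,z_N]$.

For large $N$ we have $|\phi'|\le\frac18$ on $[u_N,x_0)$, so $\phi_N(t)\le1+t/8$. Also $P\{Z_1>z_N\}\le2e^{-z_N}=2|\beta|^K$. As $K>1$, (5.3) shows that for large $N$ and all $z>z_N$
$$P\{Z_1>z\}\le4|\beta|^K\Big(\frac{8+z_N}{8+z}\Big)^8\le\frac{|\beta|}{(8+z)^8}.$$
The same bound holds for $e^{-z}$, because $e^{-z}(8+z)^8$ is decreasing. Thus (b) holds with $B(z)=C(1+z)^{-8}$ and $p=3$.

Finally $\delta(z)=v(z)^T(0,-\mu)^T$, so $m=M(0,-\mu)^T$. □

## 6. Concluding remarks

The three limit laws differ only in how conditions (a) and (b) are checked. The three bias formulas are also a single formula: $M^{-1}m$ is the vector of coefficients in the least-squares regression of $\delta(\xi)$ on $v(\xi)$.

Like Smith's theorems, the results above concern a local maximum. For the global maximum under a second-order condition on the quantile function, see Dombry, Padoan and Rizzelli (2025). We have not treated the nonregular endpoint cases $\alpha\le2$, the estimation of tail probabilities or the lower thresholds of Smith's Theorem 9.4.

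## REFERENCES

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

BOBBIA, B., DOMBRY, C. and VARRON, D. (2019). The coupling method in extreme value theory. arXiv:1912.03155.

BORGAN, Ø. (1984). Maximum likelihood estimation in parametric counting process models, with applications to censored failure time data. *Scand. J. Statist.* **11** 1–16.

DOMBRY, C., PADOAN, S. A. and RIZZELLI, S. (2025). Asymptotic theory for Bayesian inference and prediction: From the ordinary to a conditional peaks-over-threshold method. arXiv:2310.06720, version of April 2025.

DREES, H. (1998). On smooth statistical tail functionals. *Scand. J. Statist.* **25** 187–210.

DREES, H., FERREIRA, A. and DE HAAN, L. (2004). On maximum likelihood estimation of the extreme value index. *Ann. Appl. Probab.* **14** 1179–1201.

EFRON, B. and JOHNSTONE, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.

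EINMAHL, J. H. J., FERREIRA, A., DE HAAN, L., NEVES, C. and ZHOU, C. (2022). Spatial dependence and space-time trend in extreme events. *Ann. Statist.* **50** 30–52.

GOLDIE, C. M. and SMITH, R. L. (1987). Slow variation with remainder: A survey of the theory and its applications. *Quart. J. Math. Oxford Ser.* (2) **38** 45–71.

HJORT, N. L. (1992). On inference in parametric survival data models. *Internat. Statist. Rev.* **60** 355–387.

PICKANDS, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* **3** 119–131.

SMITH, R. L. (1987). Estimating tails of probability distributions. *Ann. Statist.* **15** 1174–1207.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
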